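# A Dichotomy for the Minimum Spread of Competing Products in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of Apt and Markakis, the $n$ nodes of a network choose irrevocably among several products. Using finely tuned edge weights, they proved that with three or more products the minimum spread of a product is NP-hard to approximate with a ratio better than $\Omega(n)$. They left the case of equal weights open.

We determine which local adoption rules cause this hardness. Fix at least three products and any set of product independent weighted threshold rules that includes copying a sole neighbour. Then either a greedy algorithm is exact, or it is NP-hard to distinguish constant minimum spread from minimum spread at least $n-n^{\varepsilon}$. The criterion is explicit. For equal weights, a common threshold $\theta$ and all products offered to all undecided nodes, the hard range is $\theta\le\frac12$ in directed networks and $\theta<\frac12$ in undirected ones.

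For equal weights we also settle the problem on every graph class closed under topological minors. Finally, we characterize structurally the networks with a unique outcome, and list the outcomes of an arbitrary network with polynomial delay.

## 1 Introduction

### 1.1 Background

In a threshold model of diffusion [11, 12], a node adopts a product once enough of its neighbours have done so. Apt and Markakis [1] let several products compete. The final state then depends on the order of the decisions, and a producer would like to know how many customers are guaranteed. This is the problem **MIN-ADOPTION**.

By Theorem 6.3 of [1], the problem is easy for two products, while for three it is NP-hard to approximate with a ratio better than $\Omega(n)$. The proof writes an instance of PARTITION into the edge weights. It therefore says nothing about networks of bounded degree, or about *equitable* networks, in which each node weighs its neighbours equally. Three questions are raised in [1]:

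- whether the hardness results extend to equitable networks,
- which classes of graphs allow a constant factor approximation,
- whether the networks with a unique outcome, characterized there through the adoption process, have a structural description.

We know of no later answers to them. Subsequent work on this model, such as [16], concerns strategic games. A related contrast between two and three alternatives was established in [2, 8] for majority dynamics, in [8] even for maximum degree three. There the opinions can be revised and the spread is maximized, a task that is easy in the present model.

### 1.2 Contributions

Our main result, Theorem 5.2, turns the hardness theorem of [1] into a classification. The *type* of a node consists of its incoming weights and its product independent threshold. We fix at least three products and any set of permitted types that lets a node copy a sole neighbour. We treat directed and undirected networks, with and without restrictions on the products offered to the nodes. In each setting, a simple condition on the types decides between two extremes:

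- letting the competitors spread first always gives the minimum, or
- it is NP-hard to distinguish a constant minimum from a minimum of at least $n-n^\varepsilon$.

In particular, the $\Omega(n)$ bound holds for equitable, undirected, planar networks of bounded degree, with any fixed common threshold below $\frac12$ and all products offered to all undecided nodes.

At threshold $\frac12$ the directed problem remains hard and the undirected one becomes easy. Section 4 explains this by describing all outcomes of such undirected networks through the ideals of a partial order.

Section 6 addresses the second question for equitable networks on graph classes closed under topological minors. Bounded treewidth gives an exact polynomial time algorithm. On every other such class it is NP-hard to distinguish a minimum of $1$ from one of at least $n-n^\varepsilon$. As ratio $n$ is trivial, even the leading constant of this bound is optimal.

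Section 3 answers the third question and extends the uniqueness test of [1] from one outcome to any number of them.

## 2 Preliminaries

A **network** $(G,P,p,\theta)$ has a directed graph $G=(V,E)$ on $n$ nodes, without loops or parallel edges. The **neighbours** of $i$ form the set $N(i)=\{j:(j,i)\in E\}$. The edges carry weights $w_{ji}\ge0$ with $\sum_{j\in N(i)}w_{ji}\le1$. Each node has a nonempty product set $p(i)\subseteq P$ and thresholds $\theta(i,t)\in(0,1]$ for $t\in p(i)$. All numbers are rational.

A node with $p(i)=\{t\}$ is a **$t$-seed** and has adopted $t$ from the start. The other nodes are **free**. A node without neighbours is a **source**. A set $X\subseteq N(i)$ is **$t$-winning** for $i$ if $\sum_{j\in X}w_{ji}\ge\theta(i,t)$.

A free node $i$ that has not yet adopted can adopt $t\in p(i)$ if it is a source, or if its neighbours that have adopted $t$ form a $t$-winning set. We call this the **adoption condition** for $(i,t)$. Adoptions are permanent, so the simultaneous steps allowed in [1] can be performed one at a time. An **outcome** is the result of a maximal sequence of adoptions. We often use the following fact.

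> $(*)$ If $t\in p(i)$ and the adoption condition for $(i,t)$ holds in an outcome, then $i$ has adopted some product in it.

A network is

- **equitable** if $w_{ji}=1/|N(i)|$ for all edges,
- **undirected** if the reverse of each edge is an edge, possibly of a different weight,
- **open** if $p(i)=P$ for all free nodes.

Planarity and treewidth refer to the underlying simple graph. Running times assume adjacency lists and unit cost arithmetic. We put $L=|E|+n|P|$.

Fix a product $top$ and call the other products **rivals**. **MIN-ADOPTION** asks for the least number $\mu$ of nodes, seeds included, that adopt $top$ in an outcome. Three decision problems from [1] also appear below:

- **FINAL**: is there an outcome in which all nodes adopt?
- **ADOPTION 1**: does a given node adopt some product in all outcomes?
- **ADOPTION 2**: does a given node adopt $top$ in all outcomes?

A **greedy outcome** is obtained in two phases. First rivals are adopted, in any order, for as long as possible. Then $top$ is adopted for as long as possible. This is the algorithm used in [1] for two products. With one counter per node and product it takes time $O(L)$. It always has ratio at most $n$: without $top$-seeds it yields no adopter of $top$, and otherwise $\mu\ge1$.

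**Definition 2.1.** Fix $t\in P$ and consider the nodes with $t\in p(i)$. The seeds and sources among them get level $0$. Such a node that has no level at most $k$ gets level $k+1$ if its neighbours of level at most $k$ form a $t$-winning set. The **range** $R_t$ is the set of nodes that get a level, and $\ell_t(i)$ is the level of $i$. ∎

By induction on time, only nodes of $R_t$ ever adopt $t$. Conversely, starting from the initial network, all nodes of $R_t$ can adopt $t$ in the order of their levels.

## 3 Unique and multiple outcomes

Ranges are defined for each product separately. Still, they determine whether the outcome is unique.

**Theorem 3.1.** *A network has a unique outcome iff its ranges are pairwise disjoint.*

**Proof.** For each $t$ there is an outcome in which all of $R_t$ adopts $t$. So intersecting ranges give different outcomes. If the ranges are disjoint, a node of $R_t$ can adopt only $t$. By $(*)$ and induction on its level, it does so in every outcome. Nodes outside the ranges never adopt. ∎

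Theorem 5.4 of [1] tests in polynomial time whether there is just one outcome. The next result does more.

**Theorem 3.2.** *The outcomes of a network can be listed without repetition, with delay $O(n|P|L)$ and in space $O(L)$. Hence one can decide in time $O(kn|P|L)$ whether there are at most $k$ of them.*

The proof applies reverse search [3]. The use of a canonical order of adoptions follows the general framework of Conte et al. [9].

**Proof.** An *option* is a pair $(i,t)$ with $i$ free and $t\in p(i)$. A *run* maintains a queue. Each option enters it once, when its adoption condition first holds, with ties broken by a fixed rule. The run repeatedly removes the first option $(i,t)$ and accepts or rejects it, until the queue is empty. Accepting is allowed only if $i$ has not yet adopted, and it makes $i$ adopt $t$.

Each outcome $q$ is produced by exactly one run, namely the one that accepts just the options adopted in $q$. This run misses no adoption of $q$, because the first missed one in a sequence leading to $q$ would have entered the queue.

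Call a rejection *early* if accepting was allowed. The unique run without early rejections produces an outcome $q_0$. In the run of any other outcome $q$, each node with an early rejection adopts later, by $(*)$. Let $e(q)=(i,t)$ be the last accepted option whose node had an early rejection, and let $(i,s)$ be the first rejected option of that node. To define the outcome $\pi(q)$, stop just before $e(q)$ is accepted, let $i$ adopt $s$, and continue by a fixed rule.

The outcome $\pi(q)$ contains $(i,s)$ and all options accepted before $e(q)$. So at the first difference between the two runs, that of $\pi(q)$ accepts and that of $q$ rejects. Thus $\pi$ strictly decreases the sequence of decisions in lexicographic order, and it is the parent function of a tree with root $q_0$.

We can recover $q$ from $\pi(q)$ and $e(q)=(i,t)$ by the following run:

1. before $e(q)$ is removed, accept just the options of $\pi(q)$ at nodes other than $i$;
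2. accept $e(q)$;
3. afterwards accept whenever this is allowed.

To justify step 1, let $(j,r)$ with $j\ne i$ be rejected before $e(q)$ in the run of $q$. By the choice of $e(q)$, node $j$ adopts another product before $e(q)$ is accepted. So $(j,r)$ is not in $\pi(q)$. Step 3 is correct because no early rejection follows $e(q)$.

To find the children of an outcome $q'$, perform this run for every option $e$. Keep the result if it is an outcome $q\ne q_0$ with $\pi(q)=q'$ and $e(q)=e$. Each trial takes time $O(L)$. A depth-first traversal needs no stack, since $\pi(q)$ and $e(q)$ show where to resume. As usual, we print outcomes of even depth on entry and those of odd depth on exit. Then only a constant number of moves in the tree separate two outputs. ∎

## 4 Tight networks

We now identify networks that may have exponentially many outcomes, all of which can be read off from the ranges.

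**Definition 4.1.** An undirected network is **tight** if the following holds for every free node $i$ and all distinct $s,t\in p(i)$. Whenever an $s$-winning set and a $t$-winning set for $i$ are disjoint, their union is $N(i)$. ∎

Every undirected network with positive weights and all thresholds at least $\frac12$ is tight. An isolated node chooses freely and affects nobody, so in this section we assume that there are none.

Call a node **contested** if it lies in at least two ranges. A **region** is a connected component of the subgraph induced by the contested nodes.

**Theorem 4.2.** *Consider a tight network.*

*(i) For each region there are two products $s,t$ such that all its nodes lie in $R_s$, in $R_t$ and in no other range.*

*(ii) The regions have acyclic orientations for which the outcomes are exactly the following assignments. A node in no range adopts nothing. A node in one range adopts the corresponding product. Independently in each region, with products $s,t$, a set closed under predecessors adopts $s$ and the other nodes adopt $t$.*

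*(iii) A node that adopts $top$ in a greedy outcome does so in every outcome.*

For a free node $i\in R_t$ put
$$N_t(i)=\{j\in N(i)\cap R_t:\ \ell_t(j)<\ell_t(i)\}.$$
This set is $t$-winning, hence nonempty. Note that contested nodes are free. The theorem rests on the following lemma.

**Lemma 4.3.** *In a tight network, if $i\in R_s\cap R_t$ and $s\neq t$, then $N_s(i)$ and $N_t(i)$ partition $N(i)$.*

**Proof.** We use induction on $\ell_s(i)$. Suppose that $j$ lies in both sets. Then $j\in R_s\cap R_t$, and both its levels are smaller than those of $i$. Since $i\in N(j)$, the induction hypothesis puts $i$ in $N_s(j)$ or in $N_t(j)$, which is impossible. So the two sets are disjoint, and by tightness they cover $N(i)$. ∎

**Proof of Theorem 4.2.**

$(i)$ Let $i\in R_s\cap R_t$. If $i$ lay in a third range $R_r$, the nonempty set $N_r(i)$ would be disjoint from $N_s(i)\cup N_t(i)=N(i)$. So $i$ lies in exactly two ranges.

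Let $j$ be a contested neighbour of $i$, say $j\in N_s(i)$, and let $R_r$ be its second range. The levels show that $i\notin N_s(j)$. So $i\in N_r(j)\subseteq R_r$, and hence $r=t$.

$(ii)$ By the last argument and symmetry, adjacent nodes of a region satisfy $j\in N_s(i)$ iff $i\in N_t(j)$. In this case orient their edge from $j$ to $i$. The orientation is acyclic, since $\ell_s$ increases along it. The predecessors of $i$ are the contested nodes of $N_s(i)$, and its successors are those of $N_t(i)$.

First consider a free node $i$ that lies in $R_s$ only. No $j\in N_s(i)$ is contested. Otherwise Lemma 4.3 would give $i\in N_s(j)$, which contradicts the levels, or would put $i$ in a second range. So the uncontested nodes of all ranges can adopt their products before any contested node adopts. By $(*)$ and induction on the level, they adopt these products in every outcome.

Next, a node $i$ of a region adopts $s$ only after all its predecessors have adopted $s$. Consider the first violation, and let $X$ be the $s$-winning set of neighbours that hold $s$ at that moment. A node in $X\cap N_t(i)$ would be a successor of $i$ and an earlier violation. So $X$ is disjoint from $N_t(i)$, and tightness gives $X=N_s(i)$, a contradiction. Symmetrically, $i$ adopts $t$ only after all its successors have adopted $t$.

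Suppose that in an outcome some node of a region has not adopted. Take such a node $i$ with least $\ell_s(i)$. Its predecessors have adopted, and by the previous paragraph none has adopted $t$. So all of $N_s(i)$ has adopted $s$, contrary to $(*)$. Hence every outcome has the stated form.

Conversely, take an assignment of this form and let the uncontested nodes adopt first. In each region let the chosen set adopt $s$ by increasing $\ell_s$, and the other nodes adopt $t$ by increasing $\ell_t$. All these steps are allowed. Afterwards every node of every range has adopted, so the result is an outcome.

$(iii)$ Let $s$ be a rival, and let $U$ consist of the nodes of $R_s$ that lie in the range of no other rival. The arguments above show that $N_s(i)\subseteq U$ for every free $i\in U$. By induction on $\ell_s$, all of $U$ holds $s$ after the first phase. So the adopters of $top$ are uncontested, and $(ii)$ applies. ∎

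**Corollary 4.4.** *In a tight network $\mu=|R_{top}\setminus\bigcup_{s\ne top}R_s|$. On tight networks MIN-ADOPTION, FINAL, ADOPTION 1 and ADOPTION 2 can be solved in time $O(L)$.*

**Proof.** By Theorem 4.2, all four answers can be read off from the ranges. While computing the ranges, we process each edge for at most two products. ∎

## 5 Product adoption

A **type** is a tuple $(w_1,\dots,w_d;\theta)$ of $d\geq1$ weights with sum at most $1$, together with a threshold. Its indices are called **ports**. A set of ports is **winning** if its weight is at least $\theta$, and **losing** otherwise.

Let $\Gamma$ be a set of types. A **$\Gamma$-network** has product independent thresholds, and each free node that is not a source has a type from $\Gamma$, with one neighbour on each port.

**Definition 5.1.** We consider four conditions on $\Gamma$.

- (C) Some type has two disjoint winning sets.
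- (C′) Some type has two disjoint winning sets whose union omits a port.
- (F) Some type has a minimal winning set of size at least two.
- (F′) Some type has a minimal winning set of size at least two that omits a port. ∎

Condition (C) lets two products compete for a node. Condition (F) lets seeds turn a node into a filter for one product. In an undirected network, the omitted port is needed to pass the decision on.

**Theorem 5.2.** *Fix $P$ with $|P|\ge3$. Fix a set $\Gamma$ of types that contains a type with a single port, which is winning. Consider any one of the following four classes of $\Gamma$-networks, together with its condition.*

| | arbitrary product sets | open networks |
|---|---|---|
| directed | (C) | (C) and (F) |
| undirected | (C′) | (C′) and (F′) |

*(i) If the condition fails, then a node that adopts $top$ in a greedy outcome does so in every outcome. So MIN-ADOPTION and ADOPTION 2 can be solved on the class in time $O(L)$.*

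*(ii) If the condition holds, there is a constant $\kappa$ such that, for every $\varepsilon>0$, it is NP-hard to distinguish $\mu\le\kappa$ from $\mu\ge n-n^\varepsilon$ on the class. Moreover, ADOPTION 2 is co-NP-complete on the class.*

We call the class *easy* in case $(i)$ and *hard* in case $(ii)$. For equal weights the theorem takes the following form.

**Corollary 5.3.** *Fix $|P|\ge3$, a rational $\theta\in(0,1]$ and $\Delta\ge3$, and put $k=\lfloor(\Delta-1)/2\rfloor$. Consider the open equitable networks in which all thresholds equal $\theta$ and each node has at most $\Delta$ neighbours.*

- *The directed class is hard if $\frac1\Delta<\theta\le\frac12$, and easy otherwise.*
- *The undirected class is hard if $\frac1\Delta<\theta\le\frac{k}{2k+1}$, and easy otherwise.*

*Without a degree bound, the hard ranges are $\theta\le\frac12$ and $\theta<\frac12$, respectively. In every hard case, hardness holds already for planar networks of bounded degree.*

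We prepare the proofs with three lemmas.

### 5.1 Two-coloured circuits

A **circuit** is an acyclic directed graph of variables and gates. A gate is a constant *true* (no input, one output), a splitter (one input, at most two outputs), or an AND or OR gate (two inputs, one output).

Each gate has colour 1 or 2, and adjacent gates have the same colour. A variable has no incoming arc, and has at most one arc to a gate of each colour. For $c=1,2$ there is a designated splitter $o_c$ of colour $c$ without outputs.

An assignment gives each variable a colour. An arc from a variable to a gate is true iff their colours agree, and the gates are evaluated as usual. The circuit is **satisfiable** if some assignment makes both $o_1$ and $o_2$ true.

**Lemma 5.4.** *Satisfiability is NP-hard for circuits that remain planar when the edge $o_1o_2$ is added.*

The idea of slicing a drawing by lines that belong alternately to two paths is taken from Pilz [14].

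**Proof.** De Berg and Khosravi [5] proved that 3-SAT is NP-hard for formulas given with a noncrossing drawing of the following kind. The variables are disjoint segments of the horizontal axis. Each clause is a horizontal segment, joined to its at most three variables by vertical legs. The clauses above the axis have only positive literals, and those below have only negative ones.

We may assume that the clauses have heights in $\{\pm1,\dots,\pm m\}$. Call the horizontal lines at these heights *rows*. Number them $1,\dots,2m$ from the bottom, and colour them 1 and 2 alternately.

Put a new clause wherever a leg crosses a row. Put a new variable on each piece of a leg that joins two consecutive rows. Contract the clause and variable segments to points. Each variable now lies between two consecutive rows and is adjacent only to clauses in these rows.

Let each variable point up or down. Call a clause satisfied if an adjacent variable points towards its row. For an original variable, read "up" as true. Consider a leg above the axis, with variables $x_0,x_1,\dots,x_h$, where $x_0$ is original. Its new clauses say that if $x_i$ points up, then so does $x_{i-1}$. Hence $x_h$ satisfies the original clause only if $x_0$ is true. On the other hand, giving all $x_i$ the direction of $x_0$ satisfies the new clauses. Legs below the axis are symmetric. So all clauses can be satisfied iff the formula is satisfiable. Since consecutive rows have different colours, choosing a direction amounts to choosing a colour.

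Place the drawing on the front of an upright cylinder. On the back, join the right end of row $k$ to the left end of row $k+2$, for all $k\le 2m-2$, by parallel arcs. This gives two disjoint curves. Each passes through all clauses of one colour and meets the drawing nowhere else. They finish at the right ends of the two highest rows, and these ends can be joined without a crossing.

Start the curve of colour $c$ with a constant and finish it with $o_c$. At each clause, let $a$ be the signal arriving along the curve. Use trees of OR gates to compute the disjunction $b^+$ of the arcs from above and the disjunction $b^-$ of those from below. Split $a$ into an upper and a lower copy, and pass on
$$(a\wedge b^+)\vee(a\wedge b^-).$$
If one side has no variables, a single AND gate suffices. Finally, distribute the signal of each variable on each side by a tree of splitters.

These local replacements create no crossings, and a graph drawn on a cylinder is planar. The gate $o_c$ is true iff all clauses of colour $c$ are satisfied. ∎

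### 5.2 Building blocks

We treat directed and undirected networks together. In the undirected case, (C) and (F) are to be read as (C′) and (F′). Fix two rivals $t_1,t_2$.

Let $\sigma$ be a type witnessing (C), with disjoint minimal winning sets $A,B$, where $|A|\le|B|$. Fix $\alpha\in A$. Let $S$ be a maximal losing subset of $A\cup B$ that contains $A\setminus\{\alpha\}$, and pick $\beta\in B\setminus S$. Then both $S\cup\{\alpha\}$ and $S\cup\{\beta\}$ are winning.

If (F) holds, let $\tau$ be a witnessing type, with a minimal winning set $D$ and distinct $\gamma,\delta\in D$. In the undirected case, let $u\notin D$ be a further port of $\tau$.

A **part** is a free node with product set $P$ and with private seeds on some of its ports, as follows.

| part | type | seeds | input ports | outputs |
|---|---|---|---|---|
| $t$-splitter | $\sigma$ | $t$ on $A\setminus\{\alpha\}$ | $\alpha$ | $\le2$ |
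| $t$-OR | $\sigma$ | $t$ on $S$ | $\alpha,\beta$ | $1$ |
| $(t,s)$-guard | $\sigma$ | $t$ on $A\setminus\{\alpha\}$, $s$ on $B$ | $\alpha$ | $\le 1$ |
| $t$-AND | $\tau$ | $t$ on $D\setminus\{\gamma,\delta\}$ | $\gamma,\delta$ | $1$ |
| $t$-filter | $\tau$ | $t$ on $D\setminus\{\gamma\}$ | $\gamma$ | $1$ |

In each row the $t$-seeds form a losing set.

In the directed case the outputs are outgoing edges and need no ports. In the undirected case they occupy further ports. A splitter has at least two ports outside $A$. An OR or a guard uses a port outside $A\cup B$. An AND or a filter uses $u$.

In all constructions, each unused port gets a **leaf**. This is a free node of the one-port type with product set $P$, joined to its parent in both directions. A leaf adopts only after its parent, so it never influences anybody. In every outcome it copies its parent.

A **$t$-valve** from a node $v$ to a node $v'$ begins with a $t$-filter whose input is $v$. In the directed case this filter is the whole valve, and its output goes to $v'$. In the undirected case the filter feeds one of two continuations.

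- If $(D\setminus\{\gamma,\delta\})\cup\{u\}$ is winning, it feeds a node of type $\tau$ with $t$-seeds on $D\setminus\{\gamma,\delta\}$. This node has its input on $u$ and has $v'$ on $\gamma$.
- Otherwise it feeds a $t$-splitter, whose two outputs pass through two $t$-filters into a $t$-AND. This AND has $v'$ on $u$.

In both cases, the seeds of the last node together with $v'$ form a losing set. The second continuation adapts the one-way gadget used for a single product by Chen [7].

**Lemma 5.5.** *The free nodes of a $t$-valve from $v$ to $v'$ adopt only $t$, and only after $v$ has adopted $t$. Once $v$ has adopted $t$ they can all adopt it, and they have done so in every resulting outcome.*

**Proof.** Consider the first of these nodes to adopt. By the observations on losing sets, it is the initial filter. Its neighbours that have adopted lie on ports of $D$, so by minimality all of $D$ holds the adopted product. As $D$ contains a $t$-seed, this product is $t$, and $v$ holds it.

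The first node of the valve to adopt another product could rely only on $v$ or only on $v'$. Each of these occupies a losing port, so there is no such node. The last assertion follows by going through the valve in order and using $(*)$. ∎

The last block uses restricted product sets. It applies when $A=\{\alpha\}$ and $B=\{\beta\}$. Then any node with at most two inputs, and at most three inputs and outputs in total, can be given type $\sigma$ so that each input alone is winning.

The **short ending** attached to two nodes $v_1,v_2$ consists of one $top$-seed and the following nodes of type $\sigma$, where $c=1,2$:

- $z_c$, with product set $\{t_c,top\}$ and inputs from $v_c$ and the seed;
- $h_c$, with product set $\{t_{3-c},top\}$ and input from $z_c$;
- a path $y_0,y_1,\dots,y_M$ with product sets $P$, where $y_0$ has inputs from $h_1$ and $h_2$.

**Lemma 5.6.** *Suppose that the rest of the network has no $top$-seeds and no free sources.*

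*(i) In an outcome in which some $v_c$ has not adopted $t_c$, all $y_i$ and their leaves adopt $top$.*

*(ii) If adoptions of rivals outside the ending can give $t_1$ to $v_1$ and $t_2$ to $v_2$ together, then $\mu=1$.*

**Proof.** $(i)$ None of $h_1,h_2,y_0,\dots,y_M$ adopts a rival. The first to do so would be some $h_j$ copying $z_j$, but their product sets share only $top$. The node $z_c$ can obtain $t_c$ only from $v_c$. So by $(*)$ the nodes $z_c,h_c,y_0,\dots,y_M$ adopt $top$.

$(ii)$ After these adoptions, let each $z_c$ adopt $t_c$. The only $top$-seed can then influence nobody. ∎

### 5.3 Proof of the dichotomy

**Proof of Theorem 5.2.**

$(i)$ If the network is undirected and (C′) fails, then it is tight and Theorem 4.2$(iii)$ applies. Isolated free nodes cause no difficulty, as they adopt rivals in a greedy outcome. Two cases remain:

- (a) condition (C) fails;
- (b) the network is open, and either (F) fails, or the network is undirected and (F′) fails.

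In case (b), call a free node *unanimous* if it has at least two neighbours and its only winning set consists of all of them. Such nodes occur only in the undirected case. They adopt after all their neighbours, and so influence nobody. At every other free node, all minimal winning sets are singletons.

Call an edge $(j,i)$ *decisive* if $i$ is free and $\{j\}$ is winning for $i$. Let $W$ consist of the rival seeds, the free sources, and all nodes reachable from them along decisive edges. Since the network is open, all of $W$ holds rivals after the first greedy phase. By induction on time, in any sequence of adoptions each adopter of a rival is unanimous or lies in $W$.

Now, in either case, let $q$ be a greedy outcome and $q'$ any outcome. We treat the adopters of $top$ in $q$ by induction on their time of adoption. Seeds are trivial. A free adopter $i$ is not a source, so it has a winning set $X$ of earlier adopters of $top$. These adopt $top$ in $q'$, so by $(*)$ node $i$ adopts some product in $q'$.

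Suppose that this product is a rival. Then $i$ has a winning set disjoint from $X$, which is impossible in case (a). In case (b) it shows that $i$ is not unanimous, so $i\in W$. But then $i$ holds a rival in $q$, a contradiction.

$(ii)$ We again read (C) and (F) as (C′) and (F′) in the undirected case.

*Case 1. Both (C) and (F) hold.* We construct an open network from a circuit as in Lemma 5.4.

Replace each variable $x$ by a $(t_1,t_2)$-guard $x^1$ and a $(t_2,t_1)$-guard $x^2$, each occupying the input port of the other. Replace each gate of colour $c$ by the corresponding $t_c$-part, or by a $t_c$-seed if it is a constant. Replace each arc into a gate of colour $c$ by a $t_c$-valve. If the arc leaves a variable $x$, the valve starts at the output of $x^c$.

For $c=1,2$, lead a $t_c$-valve from $o_c$ to a $(t_c,top)$-guard $z_c$. Lead $top$-valves from $z_1$ and $z_2$ to a $top$-OR $y_0$. Then append nodes $y_1,\dots,y_M$, which play the role of the chain in [1].

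- In the directed case they have the one-port type and form a path leaving $y_0$.
- In the undirected case they have type $\sigma$. Join $y_0$ to $y_1$, and join $y_i$ to $y_j$ whenever $1\le i<j\le i+|A|$. The neighbours of $y_i$ of smaller index occupy ports of $A$, and those of larger index occupy ports of $B$. The remaining ports of $A$ get $top$-seeds. Such seeds occur only for $i\le|A|$, and they form a losing set.

The total number $\kappa$ of $top$-seeds is independent of the circuit and of $M\ge|A|$.

Suppose that the circuit has a satisfying assignment. If $x$ has colour $c$, let $x^{3-c}$ adopt $t_c$ from its seeds on $B$, and then let $x^c$ adopt $t_c$. In topological order, all true gates of colour $c$ and the valves of their true input arcs can now adopt $t_c$. So can the valve leaving $o_c$, and then $z_c$. Continue to any outcome. The first free node to adopt $top$ would need a winning set of $top$-seeds. Only $z_1$ and $z_2$ have one, and they have already adopted. Hence $\mu=\kappa$.

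Suppose now that the circuit is unsatisfiable, and consider any outcome. It cannot happen that $x^1$ adopts $t_1$ and $x^2$ adopts $t_2$. Indeed, by Lemma 5.5 the first of the two to adopt can rely only on its seeds, and the $t_c$-seeds of $x^c$ are losing. Give $x$ colour $c$ if $x^c$ adopts $t_c$, and an arbitrary colour if there is no such $c$.

By Lemma 5.5, the outgoing valves of a gate adopt only after the gate does. So a splitter or OR adopts $t_c$ only after one of its incoming valves has delivered $t_c$. An AND needs both. By induction, a gate of colour $c$ that adopts $t_c$ is true under our assignment. Hence some $o_c$ does not adopt $t_c$.

The valve into $z_c$ then adopts nothing, and the valve out of it can adopt only $top$. So $z_c$ cannot adopt a rival, and by $(*)$ it adopts $top$. So does its outgoing valve. No $y_i$ adopts a rival, since the first to do so would have no neighbour holding it. By $(*)$, all $y_i$ and their leaves adopt $top$.

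Let $n_0$ be the number of nodes other than $y_1,\dots,y_M$ and their leaves. It does not depend on $M$. Taking $M=n_0^{\lceil1/\varepsilon\rceil}$ gives a polynomial reduction, with $\mu\ge n-n_0\ge n-n^\varepsilon$ in the unsatisfiable case.

*Case 2. Product sets are arbitrary, (C) holds and (F) fails.* Now $A$ and $B$ are singletons. We use the classical encoding of a 3-CNF formula by disjoint paths, in the manner of [10].

Build a directed graph $H_1$ that leads from a $t_1$-seed to a node $v_1$ through a series of blocks, one per variable $x$. The block of $x$ has two parallel paths, labelled $x$ and $\neg x$. Similarly, $H_2$ leads from a $t_2$-seed to $v_2$ through one block per clause, with one parallel path for each literal of the clause. All branching and merging takes place at nodes of total degree three.

For each occurrence of a literal, identify an edge of its path in $H_2$ with an edge of the path of the opposite literal in $H_1$, preserving directions. We make the paths long enough that the ends of these shared edges are interior nodes, and that ends of different shared edges are distinct and nonadjacent. Thus the nodes of $H_c$ induce just $H_c$.

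Give the free nodes type $\sigma$, with each input winning. Shared nodes get the product set $\{t_1,t_2\}$, and the other free nodes of $H_c$ get $\{t_c,top\}$. Attach the short ending to $v_1,v_2$.

A satisfying assignment yields node-disjoint directed paths through $H_1$ and $H_2$, both following true literals. The products $t_1$ and $t_2$ can travel along them. So $\mu=1$ by Lemma 5.6.

Conversely, suppose that $v_c$ adopts $t_c$. Tracing the adoptions backwards gives a path of $t_c$-adopters in $H_c$, with directions ignored, from the seed to $v_c$. It contains a whole labelled path of each block. If this happens for both $c$ in one outcome, the two paths are disjoint. The labels used in $H_1$ then define an assignment under which the literals used in $H_2$ are true.

So for an unsatisfiable formula, Lemma 5.6$(i)$ applies to every outcome. We choose $M$ as in Case 1.

In both cases, $y_1$ adopts $top$ in all outcomes iff the instance is unsatisfiable. So ADOPTION 2 is co-NP-hard. A maximal sequence of adoptions certifies a negative answer, so the problem is in co-NP. ∎

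**Proof of Corollary 5.3.** Take the equitable types with threshold $\theta$ and $d\le\Delta$ ports. Their minimal winning sets have size $\lceil\theta d\rceil$. So (C) holds iff $\theta\le\frac12$, and (F) holds iff $\theta>1/\Delta$.

Condition (C′) says that $\theta\le\lfloor(d-1)/2\rfloor/d$ for some $d\le\Delta$. The largest of these fractions is $k/(2k+1)$. Given (C′), we have $\lceil\theta\Delta\rceil<\Delta$, so (F′) holds iff $\theta>1/\Delta$. The same calculation with all $d$ allowed covers unbounded degree.

In every hard case the type $(\frac12,\frac12;\theta)$ is available, and both its ports are winning. So in Case 1 we may let $y_1,\dots,y_M$ form a path also in the undirected setting, with the same proof. The network then arises from the circuit with the added edge $o_1o_2$ by subdividing edges, replacing edges by two parallel paths, and attaching pendant trees. Hence it is planar, and its degrees are bounded. ∎

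**Note 5.7.** The other two hardness results of [1] also hold for equitable networks with two products. Take a formula as in [5], with $m$ clauses. Make each variable a free source with product set $\{t_1,t_2\}$, where $t_1$ means true. We describe the nodes for positive clauses. For negative ones, exchange the two products.

For FINAL, a clause with $k$ variables has these variables and $k$ $t_1$-seeds as neighbours, and threshold $(k+1)/(2k)$. It adopts iff it is satisfied.

For ADOPTION 1, a clause has its variables and one $t_2$-seed as neighbours, and threshold $1$. It adopts iff it is falsified. Add a node with all clauses as neighbours and threshold $1/m$. This node adopts in all outcomes iff the formula is unsatisfiable.

## 6 Classes of graphs

We now restrict the graph instead of the types. The next theorem covers, in particular, all minor-closed classes.

**Theorem 6.1.** *Let $\mathcal C$ be a class of graphs closed under topological minors. Consider the equitable networks whose underlying graph lies in $\mathcal C$.*

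*(i) If $\mathcal C$ has bounded treewidth, MIN-ADOPTION can be solved in polynomial time, for arbitrary $P$, product sets and thresholds.*

*(ii) Otherwise, for every $\varepsilon>0$, it is NP-hard to distinguish $\mu=1$ from $\mu\ge n-n^\varepsilon$. This holds even for undirected networks with three products and product independent thresholds.*

To check that a state is an outcome, one needs a counter for each product at each undecided node. The following relaxation needs only one counter per node.

A **plan** gives each node $i$ a label in $p(i)\cup\{\bot\}$ and a rank in $\{1,\dots,n\}$, subject to three conditions:

- seeds and sources are not labelled $\bot$;
- a free node that is not a source and is labelled with a rival $t$ has a $t$-winning set of neighbours with label $t$ and smaller rank;
- if $i$ is labelled $\bot$ and $top\in p(i)$, then its neighbours labelled $top$ do not form a $top$-winning set.

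**Lemma 6.2.** *The least number of labels $top$ in a plan equals $\mu$.*

**Proof.** An outcome, with the nodes ranked by time of adoption, gives a plan. Conversely, given a plan, let the free nodes labelled with rivals adopt them in the order of their ranks. Continue to any outcome. The first node that adopts $top$ without having this label would be labelled $\bot$ and would violate the third condition. So all adopters of $top$ are labelled $top$. ∎

**Proof of Theorem 6.1.**

$(i)$ We optimize over plans by dynamic programming, as was done for target sets in [4]. For a fixed treewidth bound $k$, a tree decomposition of width at most $k$ can be found in linear time [6]. Put it in nice form, with an empty root bag and each edge introduced once.

A state records a label, a rank and a counter for each node of the bag. The counter is the number of incoming edges introduced so far that count towards the node's condition in the definition of a plan. As the network is equitable, the final count decides this condition. For each state we store the least number of forgotten nodes labelled $top$.

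When a node is introduced, we try all its permitted labels and ranks, with counter zero. When an edge is introduced, we update the counter of its head. At a join we match labels and ranks, and add counters and costs. When a node is forgotten, we check its condition and charge for its label. There are at most $((|P|+1)n^2)^{k+1}$ states per bag, so the running time is polynomial.

$(ii)$ The graphs that exclude a fixed planar minor have bounded treewidth [15]. Also, a minor of maximum degree at most three is a topological minor [13, Section 1.7]. So $\mathcal C$ contains every planar graph of maximum degree at most three.

Use the undirected construction of Case 1 in the proof of Theorem 5.2, with
$$\sigma=(\tfrac13,\tfrac13,\tfrac13;\tfrac13),\qquad \tau=(\tfrac13,\tfrac13,\tfrac13;\tfrac23),$$
and leaves of type $(1;1)$. Keep it up to and including the valves that leave $o_1$ and $o_2$. Attach the short ending to the last nodes of these two valves.

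The network is equitable and has maximum degree three. It is planar, since the ending can be drawn along the edge $o_1o_2$. By the analysis in Case 1, the two valves can deliver $t_1$ and $t_2$ together iff the circuit is satisfiable. Lemma 5.6 and the same choice of $M$ complete the proof. ∎

Unless P = NP, part $(i)$ does not extend to arbitrary weights, because the hard instances of [1] have bounded treewidth.

## 7 Conclusions and future work

In each class covered by Theorems 5.2 and 6.1, the minimum spread can either be computed exactly in polynomial time, or the trivial ratio $n$ is optimal up to a constant factor unless P = NP. Hardness needs neither fine weights nor large degrees. On the other hand, mutual influence with positive weights and thresholds of at least one half makes the worst case easy to compute, for any number of products. Two directions remain open.

**Product dependent types.** Theorem 4.2 allows thresholds that depend on the product, but Theorem 5.2 does not. A classification for such types would have to record which pairs of products can compete for a node.

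**Weighted networks on restricted graphs.** Theorem 6.1 concerns equal weights. We do not know for which minor-closed classes MIN-ADOPTION is tractable with arbitrary weights.
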